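\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{$Z$-estimators With Latin Hypercube Sampling:\\
A Short Proof of the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Latin Hypercube Sampling (LHS), $Z$-estimators are asymptotically normal, with a
limiting variance no larger than under independent sampling. Hakimi derived this theorem
from Stein's variance formula and Loh's Central Limit Theorem. We give a short,
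self-contained proof that needs neither. The design is built from the ranks of an
independent sample, and a second-moment computation on two of its points reduces the
problem to the classical Central Limit Theorem. No third moment, second derivative or
non-degeneracy of the limit is required. We also prove the expansion of the exact
covariance matrix of the estimator when the estimating equation has a unique solution.
When it has several, the expansion can fail, and we determine exactly when it holds.
\end{abstract}

\section{Introduction}\label{Intro}

Latin Hypercube Sampling (LHS) \cite{LHS} is a standard way of choosing the inputs of a
computer experiment. It places $n$ random points in $[0,1]^d$ so that, along every axis,
each of the $n$ strata of length $1/n$ receives one point. This removes the additive part
of a function from the leading integration error. It also makes the points dependent.

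The limit theory of LHS was first developed for sample means. Stein \cite{Stein} found
their asymptotic variance. Owen \cite{Owen} obtained a Central Limit Theorem (CLT) for
bounded functions by the method of moments, and Loh \cite{Loh} reached functions with a
third moment through a multivariate Berry--Esseen bound. Related CLTs have been derived
from the empirical copula process, for functions of bounded Hardy--Krause variation
\cite{AHT}, and from exchangeable pairs, for sums indexed by several permutations
\cite{NB}. Hakimi \cite[Theorem 3]{Hakimi} passed from sample means to $Z$-estimators by
a Taylor expansion, taking the theorems of Stein and Loh as inputs. Most of the work in
that proof lies in these inputs.

Our aim is to prove Hakimi's theorem directly from the definition of LHS. We show that
the LHS mean of a function is close, in quadratic mean, to the mean of its non-additive
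part over an \emph{independent and identically distributed (i.i.d.)} sample. This one
statement gives both the variance and the normal limit. Its proof uses no moment beyond
the second, and the only normal approximation in the paper is the classical
\emph{i.i.d.} CLT.

One point in the statement of \cite{Hakimi} needs care. Besides the limit law, it
describes the exact covariance matrix of the estimator, which an expansion in probability
does not control. We prove these covariance assertions when the empirical equation has a
unique solution, as in the consistency result \cite[Proposition 3]{Hakimi}. If an
arbitrary consistent choice among several solutions is allowed, they are false. For that
case we give a counterexample, and a necessary and sufficient condition for the covariance
expansion. All the other assertions are proved without any uniqueness assumption.

Several ingredients are borrowed. Comparing a rank statistic in quadratic mean with a sum
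over the underlying uniform variables is H\'ajek's method \cite{Hajek}; see \cite{SHDH,NB}
for versions with several rankings. Latin hypercubes are built from ranks in
\cite{Stein,PS,AHT}, in order to handle dependent inputs. The variance bound in Step 1
below is a crude form of a bound of Owen \cite{Owen97}. The contraction argument for
estimating equations is classical (see \cite{JS}), and moment convergence of
$Z$-estimators is studied under other assumptions in \cite{NN}. Our contribution is the
short proof of Proposition \ref{coupling} and the treatment of the exact covariance that
it makes possible.

Section \ref{LHS} constructs the design and compares it with an \emph{i.i.d.} sample.
Section \ref{Zest} lists the assumptions on $Z$-estimators, and Section \ref{ZLHS} proves
the main theorem. Section \ref{Ex} applies it to Generalized Linear Models.

\section{Notations, definitions, and a coupling property of LHS}\label{LHS}

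Let $X=(X_1,\dots,X_d)$ be uniform on $[0,1]^d$. We write $\|\cdot\|$ for the Euclidean
norm of a vector, matrix or tensor, and $\|W\|_2=(\E\|W\|^2)^{1/2}$ for a random one. A
measurable function $g$ from $[0,1]^d$ to a Euclidean space is in $L^2$ if
$\|g\|_2=\|g(X)\|_2$ is finite. Its mean, main effects and remainder are
\[
G=\E g(X),\qquad g_{-j}(t)=\E\big(g(X)-G\mid X_j=t\big),\qquad
g_{rem}(a)=g(a)-G-\sum_{j=1}^d g_{-j}(a_j).
\]
Put $R_g=\Cov(g_{rem}(X))$. By Fubini's theorem, the main effects and the remainder are
centered and mutually uncorrelated, so that
\begin{equation}\label{anova}
\Cov(g(X))=R_g+\sum_{j=1}^d\Cov(g_{-j}(X_j)).
\end{equation}

Let $y_j^{(i)}$ and $u_j^{(i)}$, for $1\le i\le n$ and $1\le j\le d$, be independent and
uniform on $[0,1]$. Let $\rho_j(i)$ be the rank of $y_j^{(i)}$ among
$y_j^{(1)},\dots,y_j^{(n)}$, and set
\begin{equation}\label{design}
x_j^{(i)}=\frac{\rho_j(i)-u_j^{(i)}}{n}.
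\end{equation}
The $\rho_j$ are independent uniform permutations, independent of the $u_j^{(i)}$. Hence
\eqref{design} is the usual definition of an LHS design $x^{(1)},\dots,x^{(n)}$, while
$y^{(1)},\dots,y^{(n)}$ is an \emph{i.i.d.} design. The construction has the following
properties:
\begin{itemize}
\item each point $x^{(i)}$ is uniform on $[0,1]^d$;
\item the $d$ columns $(x_j^{(i)},y_j^{(i)})_{1\le i\le n}$ are independent, and the $n$
rows $(x^{(i)},y^{(i)})$ are exchangeable;
\item $x^{(1)}-y^{(1)}\to0$ in probability, because $\rho_j(1)-1$ is binomial with
parameters $(n-1,t)$ given $y_j^{(1)}=t$.
\end{itemize}
The normalized errors of the two sample means are denoted by
\[
S_n^{LHS}(g)=\frac1{\sqrt n}\sum_{i=1}^n\big(g(x^{(i)})-G\big),\qquad
S_n^{IID}(g)=\frac1{\sqrt n}\sum_{i=1}^n\big(g(y^{(i)})-G\big).
\]

\begin{proposition}\label{coupling}
For every $g\in L^2$, the difference $\Delta_n(g)=S_n^{LHS}(g)-S_n^{IID}(g_{rem})$ tends
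to $0$ in quadratic mean.
\end{proposition}

\begin{proof}
We may assume that $g$ is real-valued and centered. We will use twice that, for
exchangeable square-integrable variables $D_1,\dots,D_n$,
\begin{equation}\label{exch}
\E\Big(\frac1{\sqrt n}\sum_{i=1}^nD_i\Big)^2=\E(D_1^2)+(n-1)\,\E(D_1D_2).
\end{equation}

\emph{Step 1: reduction to products of cosines.}
Let $C$ be the set of pairs $(a,b)$ of points of $[0,1]^d$ that share a stratum in at
least one coordinate. This set is symmetric, and its sections have measure
$p=1-(1-1/n)^d\le d/n$. By \eqref{design}, the pair $(x^{(1)},x^{(2)})$ is uniform on the
complement of $C$. As $g(a)g(b)$ has total integral zero,
\[
(1-p)\,\E\big(g(x^{(1)})g(x^{(2)})\big)=-\iint_Cg(a)g(b)\,da\,db
\le\iint_C\frac{g(a)^2+g(b)^2}2\,da\,db=p\,\|g\|_2^2 .
\]
So \eqref{exch} gives $\|S_n^{LHS}(g)\|_2^2\le(1+2d)\|g\|_2^2$ for $n\ge2d$. Also,
$\|S_n^{IID}(g_{rem})\|_2=\|g_{rem}\|_2\le\|g\|_2$ by \eqref{anova}. The linear maps
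$\Delta_n$, $n\ge2d$, are thus uniformly bounded, and it suffices to prove the proposition
on an orthogonal basis of the centered functions of $L^2$. We take
\[
g(a)=\prod_{j=1}^dc_j(a_j),\qquad c_j(t)=\cos(k_j\pi t),
\]
where the integers $k_j\ge0$ are not all zero. Call the coordinate $j$ \emph{active} if
$k_j\ge1$.

\emph{Step 2: one active coordinate.}
For an active $j$, the averages of $c_j$ over the $n$ strata sum to zero, and $c_j$ varies
by at most $k_j\pi/n$ on each stratum. Since each stratum holds one point,
\begin{equation}\label{riemann}
\Big|\sum_{i=1}^nc_j(x_j^{(i)})\Big|\le k_j\pi .
\end{equation}
If $j$ is the only active coordinate, then $g_{rem}=0$ and
$|\Delta_n(g)|\le k_j\pi/\sqrt n$.

\emph{Step 3: at least two active coordinates.}
Now $g_{rem}=g$, so $\|\Delta_n(g)\|_2^2$ is given by \eqref{exch} with
$D_i=g(x^{(i)})-g(y^{(i)})$. We have $\E(D_1^2)\to0$, since $g$ is bounded and Lipschitz
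and $x^{(1)}-y^{(1)}\to0$ in probability. By independence of the columns, $\E(D_1D_2)$ is
a signed sum of the four products
\[
\prod_{j\text{ active}}\E\big(c_j(v_j^{(1)})\,c_j(w_j^{(2)})\big),\qquad v,w\in\{x,y\}.
\]
The product with $v=w=y$ is zero. In the other three we may assume $w=x$, after
exchanging rows $1$ and $2$ if necessary. Exchangeability and \eqref{riemann} then bound
each factor:
\[
\Big|\E\big(c_j(v_j^{(1)})\,c_j(x_j^{(2)})\big)\Big|
=\frac1{n-1}\Big|\E\Big(c_j(v_j^{(1)})\sum_{i=2}^nc_j(x_j^{(i)})\Big)\Big|
\le\frac{k_j\pi+1}{n-1}.
\]
There are at least two factors, so $\E(D_1D_2)=O(n^{-2})$ and \eqref{exch} tends to $0$.
\end{proof}

The next corollary collects all that we will use about the design.

\begin{corollary}\label{mean}
Let $g\in L^2$ and $S_n=S_n^{LHS}(g)$. Then:
\begin{enumerate}
\item $S_n$ tends in distribution to $\mathcal N(0,R_g)$, and $\Cov(S_n)\to R_g$;
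\item $\E(\|S_n\|^2\ind_{F_n})\to0$ for any events $F_n$ such that $\Prob(F_n)\to0$;
\item $\Prob(\|S_n\|>\eta\sqrt n)=o(1/n)$ for every $\eta>0$.
\end{enumerate}
The same holds for $S_n^{IID}(g)$, with $\Cov(g(X))$ in place of $R_g$.
\end{corollary}

\begin{proof}
For $S_n^{IID}$, assertion 1 is the classical CLT. Applying it to $g_{rem}$ and using
Proposition \ref{coupling} gives assertion 1 for $S_n^{LHS}$. In both cases $S_n$ is
centered, so $W_n=\|S_n\|^2$ tends in distribution to a variable $W$ with
$\E W_n\to\E W<+\infty$. For every $K>0$,
\[
\E(W_n\ind_{F_n})\le K\,\Prob(F_n)+\E W_n-\E\min(W_n,K)\longrightarrow\E W-\E\min(W,K).
\]
Letting $K\to+\infty$ proves assertion 2. For assertion 3, take $F_n=\{W_n>n\eta^2\}$ and
use $n\eta^2\,\Prob(F_n)\le\E(W_n\ind_{F_n})$.
\end{proof}

Assertion 1 contains the variance formula of \cite{Stein} and the CLTs of
\cite{Owen,Loh}, though not the rate of convergence of \cite{Loh}.

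\section{Definitions and assumptions on $Z$-estimators}\label{Zest}

Let $\Theta$ be a bounded open subset of $\R^q$ and let $\theta_0\in\Theta$. Let
$\psi_\theta(a)\in\R^q$ be measurable in $a\in[0,1]^d$ and continuously differentiable in
$\theta\in\Theta$, with Jacobian matrix $\dot\psi_\theta(a)$. Put
\[
\Psi_n(\theta)=\frac1n\sum_{i=1}^n\psi_\theta(x^{(i)}).
\]
A $Z$-estimator $\hat\theta_n$ is a measurable function of the design, with values in
$\Theta$, which is a zero of $\Psi_n$ whenever $\Psi_n$ has one. It is \emph{consistent}
if it tends to $\theta_0$ in probability. Symbols without a superscript refer to LHS, and
$\hat\theta_n^{IID}$ is defined in the same way from the \emph{i.i.d.} design. We assume:
\begin{enumerate}
\item[(H1)] $\psi_{\theta_0}\in L^2$ and $\E\psi_{\theta_0}(X)=0$;
\item[(H2)] $\dot\psi_{\theta_0}\in L^2$ and $A=\E\dot\psi_{\theta_0}(X)$ is non-singular;
\item[(H3)] for $\delta>0$ small enough, the function
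$m_\delta(a)=\sup_{\|\theta-\theta_0\|\le\delta}\|\dot\psi_\theta(a)-\dot\psi_{\theta_0}(a)\|$
is in $L^2$.
\end{enumerate}
By continuity in $\theta$, the function $m_\delta$ is measurable and decreases pointwise to
$0$ as $\delta\downarrow0$. Hence $\E m_\delta(X)\to0$ by dominated convergence.

The hypotheses of \cite[Theorem 3]{Hakimi} imply these. There, $\Theta$ is the interior of
a compact set, $\hat\theta_n$ is always a zero of $\Psi_n$, and (H1) and (H2) are assumed.
Moreover, $\psi_\theta$ has a continuous second derivative whose norm is bounded near
$\theta_0$ by a function $M\in L^2$, so that $m_\delta\le\delta M$.

Finally, we set
\[
R=R_{\psi_{\theta_0}},\qquad V=A^{-1}RA^{-T},\qquad
V^{IID}=A^{-1}\Cov(\psi_{\theta_0}(X))A^{-T}.
\]

\section{$Z$-estimators under LHS}\label{ZLHS}

\begin{theorem}\label{main}
Assume (H1)--(H3). Then $\Cov(\Psi_n(\theta_0))=R/n+o(1/n)$, and $V^{IID}-V$ is positive
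semi-definite. Moreover:
\begin{enumerate}
\item If $\hat\theta_n$ is consistent, then
\begin{equation}\label{linear}
\hat\theta_n-\theta_0=-A^{-1}\Psi_n(\theta_0)+o_p(1/\sqrt n),
\end{equation}
and $\sqrt n(\hat\theta_n-\theta_0)$ tends in distribution to $\mathcal N(0,V)$.
\item If, for all large $n$, the function $\Psi_n$ has almost surely at most one zero,
then
\begin{equation}\label{tail}
\Prob(\|\hat\theta_n-\theta_0\|>\eta)=o(1/n)\quad\text{for every }\eta>0 .
\end{equation}
\item Whenever \eqref{tail} holds,
\begin{equation}\label{cov}
\Cov(\hat\theta_n)=A^{-1}\Cov(\Psi_n(\theta_0))A^{-T}+o(1/n),
\end{equation}
and, for every consistent $\hat\theta_n^{IID}$ and every $\xi\in\R^q$,
\begin{equation}\label{compare}
\liminf_{n\to+\infty}\,n\,\xi^T\big(\Cov(\hat\theta_n^{IID})-\Cov(\hat\theta_n)\big)\xi
\ge\xi^T(V^{IID}-V)\xi\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
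The two opening claims follow from Corollary \ref{mean} and \eqref{anova}. For the rest,
we translate $\Theta$ and replace $\psi$ by $A^{-1}\psi$, so that $\theta_0=0$ and $A=I$.
Put $L_n=-\Psi_n(0)$. Then $\sqrt nL_n=-S_n^{LHS}(\psi_0)$ tends in distribution to
$\mathcal N(0,V)$, and $n\,\E\|L_n\|^2\to\tr V$.

Fix $\varepsilon\in(0,1/2]$. Choose $\delta\in(0,\varepsilon]$ so small that the ball
$B=\{\|\theta\|\le\delta\}$ lies in $\Theta$, that $m_\delta\in L^2$, and that
$\E m_\delta(X)<\varepsilon$. By assertion 3 of Corollary \ref{mean}, applied to $\psi_0$,
$\dot\psi_0$ and $m_\delta$, the event
\[
\Omega_n=\Big\{\|L_n\|\le\frac\delta2,\quad
\|\dot\Psi_n(0)-I\|+\frac1n\sum_{i=1}^nm_\delta(x^{(i)})\le\varepsilon\Big\}
\]
has probability $1-o(1/n)$. On $\Omega_n$, the map $T(\theta)=\theta-\Psi_n(\theta)$ is
$\varepsilon$-Lipschitz on $B$, and $\|T(0)\|=\|L_n\|\le\delta/2$. So $T$ is a contraction
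of $B$ into itself, and its fixed point is a zero of $\Psi_n$ in $B$. In particular,
$\Psi_n(\hat\theta_n)=0$ on $\Omega_n$. If in addition $\hat\theta_n\in B$, then
\[
\|\hat\theta_n-L_n\|=\|T(\hat\theta_n)-T(0)\|\le\varepsilon\|\hat\theta_n\|
\le\varepsilon\|L_n\|+\tfrac12\|\hat\theta_n-L_n\|.
\]
We have shown that
\begin{equation}\label{key}
\|\hat\theta_n-L_n\|\le2\varepsilon\|L_n\|\quad\text{outside }
F_n=\Omega_n^c\cup\{\|\hat\theta_n\|>\delta\}.
\end{equation}
As $\varepsilon$ is arbitrary, the three assertions follow.
\begin{enumerate}
\item Consistency gives $\Prob(F_n)\to0$. Since $\sqrt nL_n$ is bounded in probability,
\eqref{key} yields \eqref{linear}, and the normal limit follows by Slutsky's lemma.

\item On $\Omega_n$, the only zero of $\Psi_n$ is the one in $B$. Hence
$\Prob(\|\hat\theta_n\|>\varepsilon)\le\Prob(\Omega_n^c)=o(1/n)$.

\item Under \eqref{tail}, $\Prob(F_n)=o(1/n)$. With $K=\sup_{\theta\in\Theta}\|\theta\|$,
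\eqref{key} and assertion 2 of Corollary \ref{mean} give
\[
n\,\E\|\hat\theta_n-L_n\|^2\le4\varepsilon^2n\,\E\|L_n\|^2+2K^2n\,\Prob(F_n)
+2\,\E\big(n\|L_n\|^2\ind_{F_n}\big)\longrightarrow4\varepsilon^2\tr V .
\]
Thus $\sqrt n(\hat\theta_n-L_n)\to0$ in quadratic mean, and \eqref{cov} follows by the
Cauchy--Schwarz inequality. In particular, $n\Cov(\hat\theta_n)\to V$.

The proof of assertion 1 used the design only through Corollary \ref{mean}. It therefore
also shows that $U_n=\sqrt n\,\xi^T\hat\theta_n^{IID}$ tends in distribution to
$\mathcal N(0,\xi^TV^{IID}\xi)$. Write $\Var(U_n)=\frac12\E(U_n-U_n')^2$, with $U_n'$ an
independent copy of $U_n$. Fatou's lemma gives $\liminf\Var(U_n)\ge\xi^TV^{IID}\xi$, which
proves \eqref{compare}.\qedhere
\end{enumerate}
\end{proof}

The proof is now complete. The next statement shows that, when $\Psi_n$ has several zeros,
condition \eqref{tail} cannot be dropped.

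\begin{proposition}\label{sharp}
\leavevmode
\begin{enumerate}
\item Under (H1)--(H3), a consistent $Z$-estimator satisfying \eqref{cov} also satisfies
\eqref{tail}.
\item There are consistent $Z$-estimators that meet all the listed hypotheses of
\cite[Theorem 3]{Hakimi} and for which both \eqref{cov} and \eqref{compare} fail.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The sequence $Z_n=\sqrt n(\hat\theta_n-\theta_0)$ tends in distribution to
$\mathcal N(0,V)$, and $\Cov(Z_n)\to V$. Both $Z_n$ and $Z_n-\E Z_n$ are bounded in
probability, so $\E Z_n$ is bounded. Then $\|Z_n\|_2$ is bounded, so $Z_n$ is uniformly
integrable and $\E Z_n\to0$. Hence $\E\|Z_n\|^2\to\tr V$. The proof of Corollary
\ref{mean} now applies to $W_n=\|Z_n\|^2$ and gives \eqref{tail}.

2. Take $d=2$, $\Theta=(-2,2)$, $\theta_0=0$ and
\[
\psi_\theta(a)=(\theta-r(a))(1-\theta),\qquad r(a)=(a_1-\tfrac12)(a_2-\tfrac12).
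\]
This is a polynomial, with $\E\psi_0(X)=0$, $A=1$ and $R=1/144$. Under either design, the
empirical equation has two solutions, namely $1$ and the sample mean $\bar r_n$ of $r$.
Choose $1$ if the first column of the design has one point in each stratum and its first
entry is at most $n^{-1/2}$. Choose $\bar r_n$ otherwise.

The value $1$ is chosen with probability $n^{-1/2}$ under LHS, and with probability at
most $n!/n^n=o(1/n)$ under \emph{i.i.d.} sampling. Both estimators are therefore
consistent, and $n\Var(\hat\theta_n^{IID})\to1/144$. Under LHS, however,
$\E(\hat\theta_n^2)\ge n^{-1/2}$, while
$|\E\hat\theta_n|\le n^{-1/2}+\|\bar r_n\|_2=O(n^{-1/2})$. Hence
$n\Var(\hat\theta_n)\to+\infty$.
\end{proof}

\section{Application: Generalized Linear Models as metamodels}\label{Ex}

Let the real function $z\in L^2$ be the output of a deterministic code. We fit to it a
Generalized Linear Model with canonical link, the class of models considered in
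\cite{Hakimi}. Let $\mu:\R\to\R$ be the inverse link, continuously differentiable with
$\dot\mu>0$; for Poisson regression, $\mu=\exp$. Here $q=d$ and, up to a constant factor,
\[
\psi_\theta(a)=\big(z(a)-\mu(a^T\theta)\big)a,\qquad
\dot\psi_\theta(a)=-\dot\mu(a^T\theta)\,aa^T .
\]
Suppose that $\E\psi_{\theta_0}(X)=0$ for some $\theta_0\in\Theta$. The Jacobian is
bounded on $[0,1]^d\times\Theta$ and $A$ is negative definite, so (H1)--(H3) hold. The
design matrix has a density, so for $n\ge d$ it has rank $d$ almost surely. Since $\mu$ is
strictly increasing, we then have
\[
(\theta-\theta')^T\big(\Psi_n(\theta)-\Psi_n(\theta')\big)<0\quad
\text{for all }\theta\ne\theta',
\]
and $\Psi_n$ has at most one zero. By assertion 2 of Theorem \ref{main}, the estimator
satisfies \eqref{tail} and is consistent. All the conclusions of the theorem follow.

\section{Conclusion and prospects}\label{Cl}

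The asymptotic normality of $Z$-estimators under LHS, and their reduced variance, come from
the Riemann sum bound \eqref{riemann}. Used in one column, it removes the main effects.
Used in two columns, it shows that the interactions behave as they do in an independent
sample. Because the comparison holds in quadratic mean, it also controls the exact
covariance matrix of the estimator.

Two extensions would need further arguments. For non-differentiable estimating functions,
as in quantile regression, one would want Proposition \ref{coupling} to hold uniformly
over a class of functions. For dependent inputs, the factorization over columns in Step 3
would have to be replaced.

\begin{thebibliography}{99}

\bibitem{LHS}
McKay MD, Beckman RJ, Conover WJ.
A comparison of three methods for selecting values of input variables in the analysis of
output from a computer code.
Technometrics 1979;21:239--245.

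\bibitem{Stein}
Stein M.
Large sample properties of simulations using Latin hypercube sampling.
Technometrics 1987;29:143--151.

\bibitem{Owen}
Owen AB.
A central limit theorem for Latin hypercube sampling.
Journal of the Royal Statistical Society, Series B 1992;54:541--551.

\bibitem{Loh}
Loh WL.
On Latin hypercube sampling.
Annals of Statistics 1996;24:2058--2080.

\bibitem{AHT}
Aistleitner C, Hofer M, Tichy R.
A central limit theorem for Latin hypercube sampling with dependence and application to
exotic basket option pricing.
arXiv:1311.4698.

\bibitem{NB}
Niu Z, Bhattacharya BB.
Distribution-free joint independence testing and robust independent component analysis
using optimal transport.
arXiv:2211.15639.

\bibitem{Hakimi}
Hakimi F.
Robust estimation with Latin hypercube sampling: a central limit theorem for
$Z$-estimators.
arXiv:2502.06321.

\bibitem{Hajek}
H\'ajek J.
Some extensions of the Wald--Wolfowitz--Noether theorem.
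Annals of Mathematical Statistics 1961;32:506--523.

\bibitem{SHDH}
Shi H, Hallin M, Drton M, Han F.
On universally consistent and fully distribution-free rank tests of vector independence.
arXiv:2007.02186.

\bibitem{PS}
Packham N, Schmidt WM.
Latin hypercube sampling with dependence and applications in finance.
SSRN 1269633; 2008.

\bibitem{Owen97}
Owen AB.
Monte Carlo variance of scrambled net quadrature.
SIAM Journal on Numerical Analysis 1997;34:1884--1910.

\bibitem{JS}
Jacod J, S{\o}rensen M.
A review of asymptotic theory of estimating functions.
arXiv:1711.10900.

\bibitem{NN}
Negri I, Nishiyama Y.
Moment convergence of $Z$-estimators and $Z$-process method for change point problems.
arXiv:1206.6961.

\end{thebibliography}

\end{document}
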